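# Only the Average Model Has to Be Right: Optimal Simulation Lemmas for Offline Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can be tuned before deployment by letting it learn for $T$ steps in a calibration model fitted to logged data. The known general guarantees need the fitted transition probabilities to be close to the true ones. This is expensive in large finite problems, and it fails for nearest-neighbor models of continuous ones. We prove a simulation lemma for arbitrary online learners in which only the *average* of the model over logs must be accurate. We then determine the error of the empirical model in finite problems, and of the three-nearest-neighbor model in Lipschitz problems. In both cases a matching lower bound shows that no Markov model, fitted without knowledge of the learners, does better by more than a constant factor.

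## 1 Introduction

An RL agent with a poorly chosen stepsize or exploration rate may never learn its task. A physical system rarely allows many settings to be tried, but it often comes with a log of past operation. H. Wang et al. (2022) proposed fitting a *calibration model* to the log, letting each candidate agent learn in that model, and deploying the best one. They call this problem *Data2Online*. Their main theorem bounds the resulting loss, with probability $1-\delta$, by

$$2\varepsilon_rT+\varepsilon_p r_{\max}T^2+v_{\max}\sqrt{2\ln(4/\delta)/n}. \tag{1}$$

Here $\varepsilon_r$ and $\varepsilon_p$ are the model's reward error and $\ell_1$ transition error, $n$ is the number of simulated runs, and $v_{\max}=Tr_{\max}$.

The difficulty lies in $\varepsilon_p$. Think of a plant with noisy real-valued sensors. The $k$-nearest-neighbor (KNN) model recommended in that paper emits only logged readings, and the plant will almost surely never produce those readings again. Thus $\varepsilon_p=2$, however long the log is. In a finite problem with $N$ samples per state-action pair, $\varepsilon_p$ can be of order $\sqrt{|\mathcal S|/N}$. A tighter analysis under the same hypothesis cannot remove these costs (Lobel & Parr, 2024).

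We weaken the hypothesis. Much of $\varepsilon_p$ is sampling noise, and this noise matters only when simulated runs reuse logged transitions. Accounting for the reuse gives two optimal rates.

In finite problems, the table shows how many samples per pair suffice for loss $\varepsilon v_{\max}$ over a set $\Lambda$ of settings. The first two rows insert standard estimation rates into known lemmas and omit logarithms.

| Analysis | Samples per pair |
|---|---|
| $\ell_1$ simulation lemma, as in (1) | $T^2\lvert\mathcal S\rvert/\varepsilon^2$ |
| Hellinger simulation lemma | $T\lvert\mathcal S\rvert/\varepsilon^2$ |
| This paper (optimal for $\lvert\Lambda\rvert\le 2^{\lvert\mathcal S\rvert}$) | $T\min\{T,\sqrt{\lvert\mathcal S\rvert}\}/\varepsilon+T\ln\lvert\Lambda\rvert/\varepsilon^2$ |

In $L$-Lipschitz problems on $[0,1]^d$ with bounded transition densities, the KNN model with $k=3$ and $N$ evenly spread samples per action evaluates any learner with error of order

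$$v_{\max}\left(L\sqrt T\,N^{-1/d}+\sqrt{T/N}+T^2/N\right). \tag{2}$$

We first prove the general simulation lemma and the selection guarantee that follows from it. We then treat the empirical and KNN models. We finish by showing that every term in these rates is necessary, and that a single neighbor does not attain (2).

## 2 Related Problem Settings

*Simulation lemmas* convert model error into value error (Kearns & Singh, 2002). Lobel & Parr (2024) give the exact worst case under $\ell_1$ error. Hellinger error gives better dependence on the horizon (Foster et al., 2021) and variance-dependent bounds (Z. Wang et al., 2024). These results measure the error of the model that was actually fitted, so they are uninformative when it is singular with respect to the environment. Dann et al. (2026) respond by changing the training objective. We keep the model and change the analysis.

*Nearest-neighbor policy evaluation* chains logged transitions to evaluate a fixed feedback policy. Fonteneau et al. (2010) bound its bias and variance for Lipschitz policies. Giegrich et al. (2023) prove consistency from whole episodes when $k\to\infty$. In one-step problems, a fixed $k$ is known to give variance of order $1/N$ (Abadie & Imbens, 2006). Our policies are learners, which may depend discontinuously on their entire history.

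*Offline evaluation of learners* was studied by Mandel et al. (2016). Their queue-based evaluator uses each logged transition once and needs exact state matches. It has memory, so it is not a calibration model in our sense. Praharaj et al. (2026) use fitted simulators for inference in bandits. Guo et al. (2026) prove benefits of simulator ensembles for UCB and Thompson sampling in Gaussian bandits. Coblin et al. (2026) apply three-neighbor calibration models to industrial data. To our knowledge, no earlier finite-sample guarantee covers such models with arbitrary learners.

Several of our tools are borrowed. Exposing a random environment through successive walks is standard for random digraphs (Bordenave et al., 2018), and a similar multiplicative moment argument is used in cryptography (Gravin et al., 2021). Theorem 3 uses the blocking argument of Hoeffding (1963). Its $\sqrt{|\mathcal S|}$ factor has analogues in sampling without replacement (Stam, 1978) and sample amplification (Axelrod et al., 2020). The lower bounds use Assouad's method and a relative of coincidence testing (Paninski, 2008).

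## 3 Problem Formulation

The environment has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ and an initial state $s_0$. From a pair $x=(s,a)$ it draws an *outcome* $(r,s')\sim P(\cdot\mid x)$, with $r\in[0,r_{\max}]$. An episode ends with a transition to $s_0$, so episodes may have variable length.

A *learner* $\pi$ is any randomized history-dependent policy, chosen independently of the log. It may observe whole outcomes or only states. Let $G$ be its total reward over $T$ steps and let $V^\pi=\mathbb E[G]$. Its value in a calibration model $\hat P$ is $\hat V^\pi$. Given finitely many learners $\{\pi_\lambda:\lambda\in\Lambda\}$, the loss of a choice $\tilde\lambda$ is

$$\mathrm{Loss}(\tilde\lambda)=\max_{\lambda\in\Lambda}V^{\pi_\lambda}-V^{\pi_{\tilde\lambda}}.$$

We use two known bounds for nonrandom models. Write $H^2(p,q)=1-\int\sqrt{dp\,dq}$, and recall that $\mathrm{TV}\le\sqrt2H$.

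**Lemma 1.** *Let $\bar P$ be a fixed kernel with values $\bar V^\pi$.*

*(i) Suppose that at every $x$ the laws of what the learner observes differ by at most $\varepsilon_p$ in $\ell_1$, and the mean rewards differ by at most $\varepsilon_r$. Then $|V^\pi-\bar V^\pi|\le\varepsilon_rT+\varepsilon_pr_{\max}T^2/4$.*

*(ii) If $H(P(\cdot\mid x),\bar P(\cdot\mid x))\le\varepsilon_h$ at every $x$, then $|V^\pi-\bar V^\pi|\le v_{\max}\sqrt{2T}\,\varepsilon_h$.*

*Proof.* For (i), couple the observations maximally at each step. The histories differ by time $t$ with probability at most $t\varepsilon_p/2$, so the mean rewards at time $t$ differ by at most $\varepsilon_r+r_{\max}t\varepsilon_p/2$. Sum over $t<T$. For (ii), integrate out one step at a time, starting from the last. This shows that the trajectory laws satisfy $1-H^2\ge(1-\varepsilon_h^2)^T\ge 1-T\varepsilon_h^2$. ∎

If the learner observes rewards, $\varepsilon_p$ must refer to the joint law of reward and next state, because a learner can react to an arbitrarily small change in a reward. The same qualification is needed in (1).

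## 4 Data2Online using Resampling Models

This section introduces a class of calibration models, identifies the two quantities that control their noise, and proves the general guarantees.

### 4.1 Building a Model from Records

The log consists of finitely many independent *records* $Z_1,Z_2,\dots$. A *resampling model* is a kernel of the form

$$\hat P(\cdot\mid x)=w_0(x)Q_0(\cdot\mid x)+\sum_{i\ge1}w_i(x)Q_i(\cdot\mid x,Z_i).$$

The kernels $Q_i$ and the probability weights $w_i(x)$ are nonrandom. At step $t$ the model draws an index $I_t\sim w(x_t)$. If $I_t\ge1$, it *reads* that record. It then draws an outcome from $Q_{I_t}$.

In the empirical and KNN models, we condition on the logged state-action pairs. The record $Z_i$ is then a logged outcome, and $Q_i$ returns it. An ensemble of networks trained on disjoint independent data is another example, with one network per record. A fixed model is the case $w_0\equiv1$.

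Put $\bar Q_i(\cdot\mid x)=\mathbb E\,Q_i(\cdot\mid x,Z_i)$ and $\bar Q_0=Q_0$. The *average model* is $\bar P=\mathbb E\hat P=\sum_iw_i\bar Q_i$, and its values are $\bar V^\pi$.

### 4.2 When is Reusing Records Harmless?

Runs should seldom reach the same record, and runs that do should soon part. For the first requirement, let $\eta$ be a number such that, for all $i\ge1$, $j\ge0$ and $x$,

$$\max_aw_i(s_0,a)\le\eta,\qquad\int\max_aw_i(s',a)\,\bar Q_j(dr,ds'\mid x)\le\eta. \tag{3}$$

For the second, let $\rho=\sup_{i\ge1,x}w_i(x)$ and

$$\tau_\rho=\sum_{\ell=0}^{T-1}\rho^\ell\le\min\left\{T,\frac1{1-\rho}\right\}.$$

The choice $\eta=\rho$ is always valid, but noise in the environment can make $\eta$ much smaller. Three neighbors give $\rho\le1/2$, while $\eta$ can be of order $1/N$.

An *ideal run* draws indices as the model does, but uses a fresh independent copy of a record each time it reads one. Its trajectory therefore follows $\bar P$. A step with index $0$ also counts as fresh. Condition (3) gives the following fact.

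> **(F)** Suppose that $t=0$, or that step $t-1$ uses a fresh value. If a set $\mathcal R$ of records is determined before that value is drawn (before the run starts, if $t=0$), then the conditional probability that $I_t\in\mathcal R$ is at most $\eta|\mathcal R|$.

When averaging over the log, we may generate each record at the moment it is first read. A real run then behaves like an ideal run until it picks a record that has already been read.

### 4.3 Theoretical Guarantees

Let $\Delta$ bound $|V^\pi-\bar V^\pi|$ for the learners under consideration. Lemma 1 supplies $\Delta$ from the error of the average model alone.

**Theorem 1 (Simulation Lemma for Resampling Models).** *Let $\pi$ be any learner, and let $\sigma^2\le v_{\max}^2/4$ be the variance of its total reward under $\bar P$.*

*(a) The root-mean-square error over the log satisfies*

$$\|\hat V^\pi-V^\pi\|_2\le\Delta+\sigma\sqrt{T\eta\,\tau_\rho}+3v_{\max}T^2\eta.$$

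*(b) With probability at least $1-\delta$,*

$$|\hat V^\pi-V^\pi|\le\Delta+3v_{\max}T\sqrt{\eta\ln(2/\delta)}.$$

*Proof.* Scale so that $v_{\max}=1$, drop the superscript $\pi$, and put $\kappa=T^2\eta$. It suffices to compare $\hat V$ with $\bar V$. If $\eta=0$, no record is read, so assume $\eta>0$.

**Part (b).** Perform $q$ runs on the same log, one after another, with total rewards $G_1,\dots,G_q$. The first $j$ runs read at most $jT$ records. By (F), the conditional probability that run $j+1$ ever picks a record already read, by itself or by an earlier run, is at most

$$\sum_{t<T}\eta(jT+t)\le(j+\tfrac12)\kappa. \tag{4}$$

Coupling this run with an ideal run shows that the conditional mean of $G_{j+1}$ is within $(j+\frac12)\kappa$ of $\bar V$. The runs are independent given the log, and the factors $1\pm(G_j-\bar V)$ are nonnegative. Hence

$$\mathbb E\big(1\pm(\hat V-\bar V)\big)^q=\mathbb E\prod_{j=1}^q\big(1\pm(G_j-\bar V)\big)\le e^{q^2\kappa/2}.$$

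Let $b=\ln(2/\delta)$ and $u=3\sqrt{\kappa b}$. We may assume $u\le1$. Then $\sqrt{2b/\kappa}\ge1$, so there is an integer $q=z\sqrt{2b/\kappa}$ with $z\in[1,2]$. Markov's inequality and $\ln(1+u)\ge u\ln2$ give

$$\Pr\big(\pm(\hat V-\bar V)\ge u\big)\le\exp\big(b(z^2-3\sqrt2\,z\ln2)\big)\le e^{-b}.$$

Adding the two tails proves (b).

**Part (a), step 1: remove repeats within a run.** Each step of a run draws an action, an index, a record value and an outcome. After any draw, let $U\in[0,1]$ be the expected total reward if the run were completed as an ideal run. Let $\xi_t$ be the change in $U$ caused by the record value at step $t$, with $\xi_t=0$ if no record is read. In an ideal run, $U$ is a martingale from $\bar V$ to $G$. Thus

$$\sum_t\mathbb E\,\xi_t^2\le\sigma^2. \tag{5}$$

From now on, stop a run as soon as it picks one of its own earlier records, before reading it again. Let $Y$ be its final value of $U$ minus $\bar V$, and let $X=\mathbb E[Y\mid\text{log}]$ for a real run.

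Let $C$ be the probability of stopping, given the log. Then $|\hat V-\bar V-X|\le C$. Moreover, $\mathbb EC^2$ is the probability that two runs on one log both stop, which is at most $(\kappa/2)(3\kappa/2)$ by (4). Therefore

$$\|\hat V-\bar V-X\|_2\le\kappa. \tag{6}$$

**Step 2: pairs of runs that meet once.** For times $s,t<T$, define the *$(s,t)$-pair* as follows, using primes for the second run.

Advance two independent stopped ideal runs until they have drawn $I_s$ and $I'_t$. Let $E_0$ be the event that both are about to read the same record. On $E_0$, give them one common fresh value. They then draw their outcomes, actions and next indices independently. Let $E_\ell$ be the event that $E_{\ell-1}$ holds and that they read the same record at times $s+\ell$ and $t+\ell$. In that case they again share a value. At the first $\ell$ for which $E_\ell$ fails, the runs *separate* and continue independently.

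Each run is marginally a stopped ideal run. The pair can be generated in lockstep, as described, or by generating one run completely and letting the other copy the shared values. Define

$$\Gamma=\sum_{s,t<T}\ \sum_{\ell<T}\mathbb E_{s,t}\big[\mathbf 1_{E_\ell}\,\xi_{s+\ell}\,\xi'_{t+\ell}\big].$$

Given the first run, $E_0$ has probability at most $\eta$, and each further agreement has probability at most $\rho$. Use $|\xi\xi'|\le(\xi^2+\xi'^2)/2$, the symmetry between the runs, and (5) to obtain

$$\Gamma\le\sum_{s,t,\ell}\eta\rho^\ell\,\mathbb E\,\xi_{s+\ell}^2\le T\eta\,\tau_\rho\sigma^2. \tag{7}$$

**Step 3: all other meetings are of second order.** We claim that

$$|\mathbb EX^2-\Gamma|\le\tfrac52\kappa^2. \tag{8}$$

We have $\mathbb EX^2=\mathbb E[YY']$ for two stopped real runs on one log. Generate the first run completely, and let $\mathcal R$ be the set of records it reads. A *contact* is a time at which the second run reads a record in $\mathcal R$. By (F), a contact occurs with probability at most $\kappa$.

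Consider the event that the first contact is at time $t$, with the record that the first run read at time $s$. On this event the real pair has the law of the $(s,t)$-pair, for the whole first run and for the second run up to separation. Let $W$ be the change in $U'$ from first contact to separation. Both endpoints are taken just after the index is drawn, or at the end of the run if it has ended. Put $W=0$ if there is no contact.

Call a contact at or after separation a *renewed contact*. Given the first run, the increments of $U'$ have mean zero before the first contact, and again from separation until a renewed contact. The total change after that is at most $1$ in absolute value. Since $|Y|\le1$,

$$|\mathbb E[YY']-\mathbb E[YW]|\le\Pr(\text{renewed contact}).$$

If there is no contact at the separation time, the second run resumes using fresh values. By (F), a later contact then has conditional probability at most $\kappa$. This case contributes at most $\kappa^2$.

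Otherwise the second run separates at some offset $\ell$ and reads $I'_{t+\ell}=I_u$ for some $u$. The range $s\le u<s+\ell$ is excluded because it would stop the second run. The value $u=s+\ell$ is excluded by separation. For the remaining values, generate the $(s,t)$-pair in lockstep and condition on its past at $E_0$. Fact (F) gives two bounds:

- The second run later picks one of $I_0,\dots,I_{s-1}$ that is a record with probability at most $Ts\eta$.
- The first run picks the record $I'_{t+\ell}$ after time $s+\ell$ with probability at most $T\eta$.

These sum to at most $\kappa$. Since $\Pr_{s,t}(E_0)\le\eta$, summing over $s,t$ contributes another $\kappa^2$. Thus $|\mathbb E[YY']-\mathbb E[YW]|\le2\kappa^2$.

Defining $W$ over the shared stretch in each $(s,t)$-pair, we have

$$\mathbb E[YW]=\sum_{s,t}\mathbb E_{s,t}\big[YW\,\mathbf 1_{E_0}\mathbf 1\{\text{no contact before }t\}\big].$$

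Dropping the last indicator changes this sum by at most the expected number of pairs of contacts made by an independent ideal run. By (F), that number is at most $\binom T2(T\eta)^2\le\kappa^2/2$.

Finally, $U$ and $U'$ are both martingales in the lockstep construction. Take their private draws one at a time, so that they move simultaneously only at shared values. Orthogonality of martingale increments gives

$$\mathbb E_{s,t}[YW\mathbf 1_{E_0}]=\sum_\ell\mathbb E_{s,t}[\mathbf 1_{E_\ell}\xi_{s+\ell}\xi'_{t+\ell}].$$

This proves (8). Combining (6), (7) and (8) with $1+\sqrt{5/2}<3$ proves (a). ∎

For a fixed model, $\eta=0$, and Theorem 1 reduces to the simulation lemma of H. Wang et al. (2022) in the form of Lemma 1(i). For a random model it never uses the distance from $\hat P$ to $P$. Two runs may meet with probability of order $T^2\eta$, yet the leading variance term is only of order $T\eta$ when $\rho\le1/2$. A meeting is short, so it carries only a small share of the variance in (5).

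We now return to hyperparameter selection.

**Theorem 2.** *Each statement below holds with probability at least $1-\delta$.*

*(a) Score each setting by its average over $n$ runs in one resampling model. The best-scoring setting satisfies*

$$\mathrm{Loss}(\tilde\lambda)\le2\Delta+v_{\max}\left(6T\sqrt\eta+\sqrt{2/n}\right)\sqrt{\ln(4|\Lambda|/\delta)}.$$

*(b) Take an odd number $m\ge8\ln(|\Lambda|/\delta)$ of models built from disjoint records, with common bounds $\Delta,\eta,\rho$. Score each setting by the median of its $m$ averages. The best-scoring setting satisfies*

$$\mathrm{Loss}(\tilde\lambda)\le\underbrace{2\Delta}_{\text{average model}}+\underbrace{v_{\max}\left(2\sqrt{T\eta\,\tau_\rho}+12T^2\eta\right)}_{\text{finite log}}+\underbrace{2v_{\max}/\sqrt n}_{\text{finite runs}}.$$

*Proof.* The loss is at most twice the largest error of a score. For (a), apply Theorem 1(b) and, conditionally on the log, Hoeffding's inequality. Use failure probability $\delta/(2|\Lambda|)$ for each, and take a union bound.

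For (b), Theorem 1(a) shows that one average is within

$$e=v_{\max}\left(\tfrac12\sqrt{T\eta\,\tau_\rho}+3T^2\eta+\tfrac1{2\sqrt n}\right)$$

of its average-model value in root mean square. It is therefore within $\Delta+2e$ of the true value with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $\exp(-m/8)\le\delta/|\Lambda|$. ∎

The dependence on $|\Lambda|$ is missing from (1), whose proof applies Hoeffding's inequality to the selected setting as if it were fixed. Some dependence is needed. Suppose one setting always earns $0.9v_{\max}$, while far more than $2^n$ others earn $0$ or $v_{\max}$ on a fair coin. Grid search then almost always loses $0.4v_{\max}$, even with a perfect model.

## 5 Optimal Calibration Models with Counts and KNNs

### 5.1 The Empirical Model

Let $\mathcal S$ be finite. Suppose the log holds $N\ge T$ independent outcomes for each pair $x$, and let $\hat P(\cdot\mid x)$ be their empirical distribution. Then $\bar P=P$, and we may take $\eta=\rho=1/N$.

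Here the term $T^2\eta$ can be reduced further, because outcomes also repeat by chance and this hides the reuse of a record. Let $D$ bound the number of possible outcomes of a pair. With deterministic rewards we may take $D=|\mathcal S|$.

**Theorem 3.** *For any learner, with probability at least $1-\delta$,*

$$|\hat V^\pi-V^\pi|\le v_{\max}\left(\frac{T\min\{T,\sqrt D\}}{2N}+\sqrt{\frac{T\ln(2/\delta)}N}\right).$$

*With probability at least $1-\delta$, grid search with $n$ runs in this one model satisfies*

$$\mathrm{Loss}(\tilde\lambda)\le v_{\max}\left(\frac{T\min\{T,\sqrt D\}}N+\Big(2\sqrt{T/N}+\sqrt{2/n}\Big)\sqrt{\ln(4|\Lambda|/\delta)}\right).$$

*Proof.* Scale so that $v_{\max}=1$. Inequality (4) with $j=0$ gives $|\mathbb E\hat V-V|\le T^2/(2N)$.

For a second bound on the bias, write $P_x=P(\cdot\mid x)$ and $\|f\|_x^2=\sum_yf(y)^2/P_x(y)$. Let $M_x(t)$ be the sum of $\mathbf 1_{Z_i}-P_x$ over the distinct records of $x$ read before time $t$, where $\mathbf 1_z$ is the point mass at $z$. A newly read record adds a centered increment with expected squared norm at most $D$. Hence

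$$\mathbb E\sum_x\|M_x(t)\|_x^2\le tD.$$

Condition on $x_t$ and on the past, including past indices. Averaged over the unread records, the next outcome has law $P_{x_t}+M_{x_t}(t)/N$. The chain rule, convexity of KL divergence, and $\mathrm{KL}\le\chi^2$ bound the divergence of the averaged trajectory law from the true one by

$$\sum_{t<T}\frac{\mathbb E\|M_{x_t}(t)\|_{x_t}^2}{N^2}\le\frac{T^2D}{2N^2}.$$

Pinsker's inequality gives $|\mathbb E\hat V-V|\le T\sqrt D/(2N)$.

For concentration, draw $T$ indices in advance for each pair. These can be generated by first drawing their pattern of repeats, labeled in order of first appearance, and then applying a uniform permutation of the $N$ records. Thus $\hat V$ is an average, over permutations, of a fixed $[0,1]$-valued function $f$ of the first $T$ permuted records of every pair.

By symmetry, we may replace $f$ by its mean over $J=\lfloor N/T\rfloor$ disjoint blocks of $T$ records. For fixed permutations these blocks are independent. Jensen's inequality and Hoeffding's lemma give

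$$\mathbb E\exp\big(z(\hat V-\mathbb E\hat V)\big)\le\exp\big(z^2/(8J)\big).$$

Since $J\ge N/(2T)$, the first claim follows. The second follows as in Theorem 2(a). ∎

### 5.2 The KNN Model

Let $\mathcal S=[0,1]^d\cup\{s_0\}$, with the maximum norm on the cube. The transition out of $s_0$ draws a start state. We assume two things about the environment.

- **Smoothness.** $H(P(\cdot\mid s,a),P(\cdot\mid\tilde s,a))\le L\|s-\tilde s\|$ for all $s,\tilde s$ in the cube and all $a$.
- **Noise.** From every pair, the next-state law restricted to the cube has density at most $B$.

For each action, the log holds $N\ge3$ outcomes from $s_0$ and one outcome from each of $N$ *sites* in the cube. The outcomes are independent given the sites. Let $h$ be the largest distance from a point of the cube to its $k$th nearest site, over all actions.

At $s_0$ the model picks a record of the chosen action uniformly. Elsewhere it picks among the $k$ nearest sites of that action, with probabilities proportional to $1-d_i/\sum_jd_j$, where $d_i$ is the distance to site $i$. This is the weighting of H. Wang et al. (2022); we use equal weights if all distances vanish. Every weight is at most $1/(k-1)$.

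**Corollary 1.** *For $3\le k\le N$, put $\eta=\max\{1/N,\ B(2h)^d/(k-1)\}$. Every learner satisfies*

$$\|\hat V^\pi-V^\pi\|_2\le v_{\max}\left(\sqrt{2T}\,Lh+\sqrt{T\eta/2}+3T^2\eta\right).$$

*Proof.* A site receives weight only from states within distance $h$, a set of volume at most $(2h)^d$. A record at $s_0$ has weight at most $1/N$. This verifies (3), and $\rho\le1/2$ gives $\tau_\rho\le2$.

The average model is exact at $s_0$. Elsewhere it mixes true kernels from sites within distance $h$. Convexity of $H^2$ gives $\varepsilon_h\le Lh$. Apply Lemma 1(ii) and Theorem 1(a). ∎

Take $k=3$ and sites with $h=O(N^{-1/d})$, such as a regular grid. Corollary 1 then gives (2), with a constant depending only on $d$, $B$ and the constant in the bound on $h$. For $d\le2$ the error decays as $N^{-1/2}$, even when $\varepsilon_p$ stays equal to $2$.

For selection, split the log into $m$ evenly spread parts and use Theorem 2(b). The loss is then of order (2) with $N$ replaced by $N/m$, plus $v_{\max}/\sqrt n$.

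## 6 Failure Cases

We now ask whether another calibration model could do better. Throughout this section, $c$ denotes a positive universal constant that may change from line to line, and $T$ exceeds a universal constant.

### 6.1 Limits on Every Calibration Model

Fix any procedure, possibly randomized, that maps the log to a Markov kernel $\hat P$ on the given spaces without seeing the learners. Let $\hat\lambda$ maximize the exact model value, with ties broken uniformly.

**Theorem 4.** *Let $M\ge2$. In each setting below, there is a two-action environment and a set of at most $M$ learners for which the stated bound holds.*

*(a) For finite problems with $|\mathcal S|\ge3$, deterministic rewards, $N\ge1$ samples per pair and $M\le2^{|\mathcal S|}$,*

$$\mathbb E\,\mathrm{Loss}(\hat\lambda)\ge cv_{\max}\min\left\{1,\ \sqrt{\frac{T\ln M}N}+\frac{T\min\{T,\sqrt{|\mathcal S|}\}}N\right\}.$$

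*(b) In the setting of Section 5.2, with $B=2$ and any fixed sites,*

$$\mathbb E\,\mathrm{Loss}(\hat\lambda)\ge cv_{\max}\min\left\{1,\ L\sqrt T\,N^{-1/d}+\sqrt{\frac{T\ln M}N}+\frac{T^2}N\right\}.$$

*The bounds for $M=2$ also hold for the worst-case evaluation error $\sup_{P,\pi}\mathbb E|\hat V^\pi-V^\pi|$.*

*Proof.* With two learners, the loss is at most the sum of their evaluation errors, so the last claim follows from the others. It suffices to establish each term separately.

Set $r_{\max}=1$, and let $m$ be the largest odd integer at most $T/4$. Write $\Phi(p)=\Pr(\mathrm{Bin}(m,p)>m/2)$. Then

$$\Phi'(p)=m\binom{m-1}{(m-1)/2}\big(p(1-p)\big)^{(m-1)/2}\ge c\sqrt m\quad\text{if }|p-\tfrac12|\le\tfrac1{4\sqrt m}. \tag{9}$$

**A family of environments.** Action $1$ always pays $1$, and action $0$ always pays $0$. From $s_0$ the next state is drawn from $\mu_\theta$, and every other state leads back to $s_0$.

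The law $\mu_\theta$ is supported on an even number $D$ of *cells*, grouped in pairs. Cells are single states in (a). In (b) they are equal slabs of the cube, and $\mu_\theta$ is uniform within each. The two cells of pair $j$ have masses $(1\pm\gamma\theta_j)/D$, where $\theta$ is uniform on $\{\pm1\}^{D/2}$ and

$$\gamma\le\gamma_0:=\min\left\{\tfrac12,\sqrt{D/(32N)}\right\}.$$

Only $2N$ records depend on $\theta$. Flipping $\theta_j$ changes each by $H^2\le2\gamma^2/D$, so it changes the law of the log by at most $1/2$ in total variation. Hence

$$\text{every guess of }\theta_j\text{ from the log is wrong with probability at least }1/4. \tag{10}$$

**The term $\sqrt{T\ln M/N}$.** Take $D/2=\lfloor\log_2M\rfloor$, reduced to $\lfloor(|\mathcal S|-1)/2\rfloor$ in (a) if necessary. Then $D\ge c\ln M$. Put $\gamma=\min\{\gamma_0,1/(2\sqrt m)\}$.

Learner $\lambda\in\{\pm1\}^{D/2}$ plays action $0$ for $m$ episodes. It switches permanently to action $1$ if most of the observed cells are the heavier cells of $\mu_\lambda$. If $\lambda$ differs from $\theta$ in $j$ coordinates, its value is

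$$(T-2m)\,\Phi\big((1+\gamma)/2-2\gamma j/D\big).$$

By (10), the selected learner has $\mathbb Ej\ge D/8$. By (9), its expected loss is at least $cT\sqrt m\,\gamma\ge cT\min\{1,\sqrt{T\ln M/N}\}$.

**The term $T\min\{T,\sqrt{|\mathcal S|}\}/N$.** In (b), read $|\mathcal S|=\infty$. Put $K=T/16$ and $\gamma=\gamma_0$, and let $D$ be the largest even integer at most $\min\{|\mathcal S|-1,K^2\}$. We need a loss of order $T\varepsilon$, where

$$\varepsilon=\min\{1,K\sqrt D/N\}.$$

If $K\sqrt D/N\le\sqrt{K/N}$, the previous term suffices. Otherwise $K/N>1/D$, so we may assume $\varepsilon\ge1/K$.

For a distribution $\nu$, call a cell $y$ *bad* if $|\nu(y)-\mu_\theta(y)|\ge\gamma/D$. We first construct a bounded statistic that detects every $\nu$ with at least $D/8$ bad cells.

Let $u=K/D$. Take two batches of draws from $\nu$, with independent Poisson$(K)$ sizes. All cell counts are then independent. Define

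$$F_y(z)=\Pr\big(\mathrm{Poisson}(z)\ge\lceil K\mu_\theta(y)\rceil\big).$$

Let $g_y$ be the indicator that the first batch's count in $y$ reaches this threshold, minus $F_y(K\mu_\theta(y))$. Define $g'_y$ in the same way from the second batch. Both have mean

$$e_y=F_y(K\nu(y))-F_y(K\mu_\theta(y)).$$

The products $g_yg'_y$ are independent, lie in $[-1,1]$, and have nonnegative means $e_y^2$. Since $F_y(K\mu_\theta(y))\le\frac32\min\{1,u\}$,

$$\mathbb E(g_yg'_y)^2\le\left(\tfrac32\min\{1,u\}+2|e_y|\right)^2\le5\min\{1,u\}^2+8e_y^2.$$

The derivative $F_y'(z)$ is a Poisson point probability. By Stirling's formula, it is at least $c/\sqrt{\max\{1,u\}}$ for all $z\ge0$ within $\frac12\sqrt{\max\{1,K\mu_\theta(y)\}}$ of $K\mu_\theta(y)$. As $F_y$ is increasing, every bad cell satisfies

$$e_y^2\ge c\min\left\{1,\frac{u^2\gamma^2}{\max\{1,u\}}\right\}. \tag{11}$$

Put $b=5\sqrt D\min\{1,u\}$, which is at least $5$. Add the products in a fixed order, halting if the sum reaches absolute value $b$. Call the result $\Psi$, so that $|\Psi|\le2b$. By optional stopping, $\mathbb E\Psi$ is the expected sum of $e_y^2$ over the cells used. Expanding the square one cell at a time gives

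$$b^2\Pr(\text{halt})\le\mathbb E\Psi^2\le(2b+8)\,\mathbb E\Psi+b^2/5.$$

If $\mathbb E\Psi\le b/20$, then $\Pr(\text{halt})\le1/2$, and so $\mathbb E\Psi\ge\frac12\sum_ye_y^2$. Combining the two cases with (11), any $\nu$ with at least $D/8$ bad cells satisfies

$$\frac{\mathbb E\Psi}{2b}\ge c\min\left\{1,\frac{K\gamma^2}{\sqrt D}\right\}\ge c_1\varepsilon$$

for a universal $c_1\in(0,1)$. Under $\nu=\mu_\theta$, the mean is zero.

Let $\psi=\Psi/(2b)$ if the batches need at most $m$ draws in total, and let $\psi=0$ otherwise. This changes each mean by at most $\exp(-cT)$, which is below $c_1\varepsilon/4$ because $\varepsilon\ge1/K$. Raise an *alarm* with probability $\frac12+\frac14(\psi-c_1\varepsilon/2)$. The overall alarm probability is at most $\frac12-c_1\varepsilon/16$ under $\mu_\theta$. It exceeds $\frac12$ under every $\nu$ with at least $D/8$ bad cells.

We now turn the alarm into two learners. Both play action $0$ for $2m$ steps. Unless $S_0=S_2=\dots=S_{2m}=s_0$, both keep playing $0$. On that event, they compute the alarm from $S_1,S_3,\dots,S_{2m-1}$. For the remaining steps, $\pi_+$ plays $1$ if the alarm is raised and $0$ otherwise, while $\pi_-$ does the reverse.

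In any Markov model, conditional on that event, the odd-time states are independent with a common law $\nu$. Therefore

$$\hat V^{\pi_+}-\hat V^{\pi_-}=J\big(2\Pr\nolimits_\nu(\text{alarm})-1\big).$$

Here $J$ is the model probability of the event, multiplied by the model's advantage of action $1$ over action $0$ when each is held for the remaining steps. Both $J$ and $\nu$ depend only on the model. If the event has probability zero, then $J=0$ and we choose $\nu$ arbitrarily.

Suppose $\Pr(J\le0)\ge1/16$. Replace the alarm by one that is always raised. The model then picks $\pi_-$ with probability at least $1/32$, at a loss of at least $T/2$.

Suppose instead that $\Pr(J\le0)<1/16$. By (10), each cell is bad with probability at least $1/4$. So at least $D/8$ cells are bad with probability at least $1/7$. With probability at least $1/7-1/16$, the model therefore strictly prefers $\pi_+$, whose true loss is at least $(T-2m)c_1\varepsilon/8$. In either case, some fixed $\theta$ gives the required bound.

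**The term $L\sqrt T\,N^{-1/d}$.** Now let every next state be uniform on the cube. Put

$$\varphi(s)=\min\{1/4,\ L\cdot\mathrm{dist}(s,\text{sites of action }0)\}.$$

In two environments, action $0$ at a state $s$ of the cube pays a Bernoulli$(\frac12\pm\varphi(s))$ reward. All other rewards are zero. Both environments are $L$-smooth, since $H(\mathrm{Ber}(p),\mathrm{Ber}(q))\le|p-q|$ for $p,q\in[\frac14,\frac34]$. Their logs have the same law.

Balls of radius $N^{-1/d}/4$ around the sites cover at most half the cube. Thus $\beta:=\int\varphi\ge\frac18\min\{1,LN^{-1/d}\}$.

Two learners each collect $m$ Bernoulli rewards. One continues with action $0$ if most are ones, and the other continues if most are zeros. Otherwise they switch to action $1$. In one of the environments, the wrong learner is chosen with probability at least $1/2$. By (9), its loss is at least

$$\tfrac14(T-1-m)\big(2\Phi(\tfrac12+\beta)-1\big)\ge cT\min\{1,L\sqrt T\,N^{-1/d}\}.\qquad∎$$

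Theorems 3 and 4(a) determine the minimax loss of calibration in finite problems with $|\Lambda|\le2^{|\mathcal S|}$, up to universal constants. Corollary 1 and Theorem 4(b) show that (2), capped at $v_{\max}$, is the minimax evaluation error of calibration models in Lipschitz problems.

### 6.2 A Single Neighbor

With $k=1$, two runs that meet and take the same actions stay together. The following result shows that this costs a factor of $\sqrt T$, so $\tau_\rho$ cannot be removed from Theorem 1.

**Proposition 1.** *There is an environment with $d=1$, $L=0$ and $B=1$ with the following property. If $T$ is divisible by $4$ and $T^2/N$ is below a universal constant, then some learner has $\|\hat V^\pi-V^\pi\|_2\ge cv_{\max}T/\sqrt N$ in the one-neighbor model whose sites are the midpoints of $N$ equal intervals.*

*Proof.* Let every next state be uniform on $[0,1]$, and let action $a\in\{0,1\}$ pay $a$. Then $\bar P=P$ and $\eta=1/N$. Put $m=T/2$ and $p=1/m$, and call a state in $[0,p]$ a *signal*. The learner plays $0$ for $m$ steps, and then switches to $1$ if it has seen a signal.

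In the scaled notation of Theorem 1, a read at time $t<m$ has

$$\xi_t=\tfrac12(1-p)^{m-1-t}\big(\mathbf 1\{S_{t+1}\le p\}-p\big)\,\mathbf 1\{\text{no signal up to time }t\}.$$

Later increments vanish, so every term of $\Gamma$ is nonnegative.

Take $1\le s,t\le m/2$ and $0\le\ell<m/2$, and first ignore stopping. By Cauchy–Schwarz, the $(s,t)$-pair meets without a prior signal with probability at least $(1-p)^{s+t}/N$. It then stays together, and sees no signal for $\ell$ more steps with probability $(1-p)^\ell$. Stopping removes probability at most $\eta\kappa$, because either run repeats a record with probability at most $\kappa/2$, and given that run the meeting has probability at most $\eta$.

For small $\kappa$, each of these $(m/2)^3$ terms of $\Gamma$ is therefore at least $cp/N$. Hence $\Gamma\ge c\kappa$. By (6) and (8), the scaled error is at least $\sqrt{c\kappa-\frac52\kappa^2}-\kappa$, which is of order $\sqrt\kappa=T/\sqrt N$. ∎

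## 7 Conclusion

A calibration model can be far from the environment at every state and still predict how an arbitrary learner will perform. It is enough that the model be accurate on average over logs, and that simulated runs seldom share records. This lowers the dependence on the number of states from $|\mathcal S|$ to $\min\{T,\sqrt{|\mathcal S|}\}$, and it gives an optimal guarantee for the three-neighbor model.

The results have limits. Records must be independent given the weights, so we do not cover KNN models built from consecutive transitions of one trajectory, or a metric learned from the same outcomes. The bounded-density assumption excludes deterministic continuous dynamics. The lower bound of order $1/N$ uses the Markov property of the model; in finite problems, queue-based replay on disjoint blocks avoids that term.

Finally, our bounds need logs longer than the learning run, whereas H. Wang et al. (2022) report success with much shorter ones. Theorem 4 shows that a worst-case analysis of arbitrary learners cannot explain that success. Doing so will require properties of the particular agents or environments.
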